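# The Friendship Paradox Under a Deadline

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Network interventions often recruit a random friend of a random person, because such friends have higher average degree. In the field, however, a message has only a few rounds to spread. We ask whether random friends reach as many people by the deadline as random people do and, if not, how many extra rounds they need. We work on undirected networks without isolated nodes, where every active node tries each neighbor in every round and succeeds with probability $p$.

With no extra time, a random friend can be less influential than a random node by a factor of order $n^{1/3}$ on $n$ nodes. This order is tight for every fixed $p$ and every fixed deadline of at least two rounds. One extra round reduces the loss to a factor of at most 14, for every network, probability and deadline. For $k$ independently drawn seeds and $s\ge1$ extra rounds, the loss is $O(\min\{k,1/p\}^{2^{1-s}})$, up to an additive $O(k)$ nodes. For large $k$, this power of $p$ is optimal for every $s$, even on trees. Hence, as $p\to0$, a constant-factor guarantee of this form for all group sizes and deadlines takes $(1+o(1))\log_2\log_2(1/p)$ extra rounds.

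## KEYWORDS

Influence maximization; friendship paradox; time-limited diffusion

## 1 INTRODUCTION

Mapping a social network is expensive, so practitioners look for influential people through local sampling. A popular method asks a random person to name a random friend. Wilder et al. [15] built this step into CHANGE, an agent that selects peer leaders for HIV prevention among homeless youth. They explain its success by the friendship paradox: sampled friends have higher degree, so they reveal more ties and are more likely to be influential.

Degree measures influence over a single round, whereas the diffusion in [15] runs for $T$ rounds and then stops. Moving to a friend may gain degree, but it may also move the seed away from its audience. Under a deadline, the second effect can dominate.

This paper measures that cost in rounds. There is an easy benchmark: within $s$ rounds, the friend informs the person who named them with probability at least $1-(1-p)^s$. About $1/p$ extra rounds therefore recover a constant fraction of that person's influence. We show that far fewer are needed.

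**Overview of contributions for a single seed:** First, we show that a random friend is at least as influential as a random node when the network has no cycle of length at most $2T$. Second, we show that on general networks the worst-case loss is $\Theta(n^{1/3})$, for fixed $p$ and fixed $T\ge2$. Third, we prove that *one extra round limits the loss to a factor of 14, however small $p$ is.*

**Overview of contributions for groups:** First, we prove that with $1,2,3,\dots$ extra rounds, $k$ random friends achieve $\Omega(p),\Omega(p^{1/2}),\Omega(p^{1/4}),\dots$ times the influence of $k$ random nodes, up to an additive $O(k)$. Second, for large $k$ and a suitable deadline, we construct trees that attain each exponent. *Over all group sizes and deadlines, the worst-case lag is thus doubly logarithmic in $1/p$.*

## 2 RELATED WORK

Kempe et al. [9] formulated influence maximization, and Chen et al. [2] studied it with deadlines and random delays. Both assume a known network. Friend sampling avoids this assumption by using Feld's paradox [6]. It has been applied to immunization [4], outbreak detection [3] and health interventions [10, 15]. Lee and Jo [13] give a recent survey.

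Existing theory for friend sampling mostly concerns degree or particular network models. Kumar et al. [11] compare the degrees obtained by different ways of sampling friends. Lattanzi and Singer [12] prove large degree gains in power-law models, and Nettasinghe et al. [14] study contagion through mean-field approximations. Eckles et al. [5] pointed out in 2019 that seeding random friends had no guarantees under contagion models.

The closest results are the centrality paradoxes of Higham [8] and of Hazra and Verbitskiy [7]. The latter hold on every connected graph and cover walk counts and Katz centrality. Walk counts are a linear proxy for time-limited influence, since they count a node once for each route to it. Our results show that counting each node only once can reverse the paradox by a polynomial factor. We know of no earlier bounds on the extra time that friends need.

Our proofs use three standard tools: the reverse reachability identity [1], exponential supermartingales, and the inequality $a/b+b/a\ge2$ behind the degree paradox.

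## 3 PROBLEM DESCRIPTION

**Influence:** Let $G$ be a simple undirected graph with $n$ nodes, none of them isolated. Write $d(v)$ for the degree of $v$ and $\Delta$ for the maximum degree. We use the diffusion model of [15]. The seeds are active at time 0. In each round, every active node tries to activate each neighbor, and the attempts succeed independently with probability $p\in(0,1]$. Active nodes remain active. The influence of a seed set at deadline $T\ge1$ is the expected number of nodes active after $T$ rounds, including the seeds.

**Seeding:** A *random node* is uniform on the nodes. A *random friend* is a uniform neighbor of a random node. It equals $u$ with probability $w(u)/n$, where
$$w(u)=\sum_{v\sim u}\frac1{d(v)}.$$
We call $w(u)$ the *nomination weight* of $u$.

Let $U_T^k$ and $F_T^k$ be the expected influence of $k$ independent random nodes and of $k$ independent random friends, respectively. We omit the superscript when $k=1$. Our goal is to compare $F_{T+s}^k$ with $U_T^k$, where $s$ is the number of extra rounds.

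## 4 A SINGLE SEED

We state each result with its main idea. Complete proofs appear in the supplemental material after the references.

### 4.1 Networks without short cycles

For $T=1$, the inequality $F_1\ge U_1$ is the degree paradox. It extends to longer deadlines as long as routes do not overlap.

**THEOREM 4.1.** *If $G$ has no cycle of length at most $2T$, then $F_T\ge U_T$ for every $p$.*

In particular, the paradox holds on every tree at every deadline.

### 4.2 General networks

**THEOREM 4.2.** *For every $G$, $p$ and $T$,*
$$U_T\le\Big(8+4\min\big\{n^{1/3},\sqrt{p\Delta}\big\}\Big)F_T .$$
*For every fixed $p$ and $T\ge2$, there are arbitrarily large connected graphs with $U_T/F_T=\Omega(n^{1/3})$. For $T\ge3$, these graphs also have $U_T/F_T=\Omega(\sqrt\Delta)$. The implied constants depend on $p$ and $T$.*

In these graphs almost everyone has one tie to a gateway and many ties to people who are popular only locally. A random friend is nearly always one of the latter. This friend has much higher degree than a random node, but is one step too far from the rest of the network.

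### 4.3 One extra round

**THEOREM 4.3.** *For every $G$, $p$ and $T$, we have $U_T\le14\,F_{T+1}$.*

When $p$ is small, the friend will almost never inform their nominator in the extra round, so the proof needs a different route. It sorts the nodes reached by a cascade into three kinds. Some became active recently, which requires active neighbors. Some have many active neighbors already. The others have made many attempts on inactive neighbors, which forces the cascade to grow.

This accounts for every round except the last. For the last round we exchange the roles of source and target, so that the source has the smaller degree.

## 5 GROUPS OF SEEDS

### 5.1 Each round takes a square root

With several seeds, a target reached twice counts only once. Sources and targets are then no longer interchangeable, and more time is needed.

**THEOREM 5.1.** *Let $m=\min\{k,1/p\}$. For every $G$, $p$, $T$, $k$ and $s\ge1$,*
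$$U_T^k\le43\,m^{2^{1-s}}F_{T+s}^k+6k .$$

An additive term is necessary. On a large star with negligible $p$, random nodes give about $k$ distinct seeds, while random friends all coincide at the center.

The proof shows that a cascade that stays far ahead of its nomination weight must accelerate. Roughly, if its size exceeds its weight at time $T+s$ by a factor $\rho$, then one round later the factor is $\rho^2$. It cannot exceed about $1/p$ before the last round, so this squaring can happen only a few times.

### 5.2 A matching construction

**THEOREM 5.2.** *Let $s\ge1$, $p\le1/2$, $k\ge(2/p)^{2s+14}$ and $T=s+4$. There are trees on which $U_T^k$ is arbitrarily large and*
$$F_{T+s}^k\le243\cdot8^s\,p^{2^{1-s}}\,U_T^k .$$

The trees realize the acceleration just described: the expected number of children activated per round squares from one level to the next. By Theorem 4.1, a single friend loses nothing on these same trees.

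**COROLLARY 5.3.** *Taking $s=1+\lceil\log_2\log_2\max\{m,2\}\rceil$ always gives $U_T^k\le86F_{T+s}^k+6k$. Conversely, fix $\varepsilon\in(0,1)$ and $C>0$. The inequality $U_T^k\le C(F_{T+s}^k+k)$ fails on some tree in each of these cases:*

1. *$p$ is sufficiently small, $s=\lfloor(1-\varepsilon)\log_2\log_2(1/p)\rfloor$, and $k,T$ are suitably chosen.*
2. *$k$ is sufficiently large, $s=\lfloor(1-\varepsilon)\log_2\log_2k\rfloor$, and $p,T$ are suitably chosen.*

## 6 DISCUSSION AND CONCLUSION

Higher degree does not guarantee higher influence under a deadline, but friends are never far behind in time. Up to constant factors, one friend lags by at most one round. A group lags by a doubly logarithmic number of rounds, with an additive loss of $O(k)$ nodes. When the deadline cannot move, the random nodes may be far better candidates than their friends. This supports the decision in CHANGE to survey both.

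The lag comes from discrete rounds. Fix a graph and a time $t>0$, and let $p\to0$ with $T=\lfloor t/p\rfloor$. The process converges to diffusion with exponential delays, and any fixed number of extra rounds vanishes in the limit. At the same time $t$, Theorem 4.2 then gives $U\le8F$. Theorem 5.1, with $s\to\infty$ taken afterwards, gives $U^k\le43F^k+6k$.

Our results concern the influence of the sampled nodes themselves. They do not analyze the greedy stage of CHANGE or absent peer leaders. We have not optimized the constants, and for $p>1/14$ the easy bound $F_{T+1}\ge pU_T$ is stronger than Theorem 4.3. The best constant in that theorem and the exact power of $k$ in Theorem 5.1 remain open.

## SUPPLEMENTAL MATERIAL

### A.1 Basic identities

Give each edge an independent delay, equal to $j\ge1$ with probability $p(1-p)^{j-1}$, and let $D$ be the resulting shortest-path distance. Attempts along an edge matter only from the endpoint that becomes active first. Hence the activation times from a seed set $S$ have the law of $D(S,\cdot)$. Note that $D$ is symmetric.

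For a source $x$, let $C_t=\{v:D(x,v)\le t\}$ and $I_t(x)=\mathbb E|C_t|$. Let $N_t(v)$ be the number of neighbors of $v$ in $C_t$, and put
$$W_t=\sum_{u\in C_t}w(u)=\sum_v\frac{N_t(v)}{d(v)} .$$
A seed set reaches $x$ by time $t$ exactly when it meets the set $C_t$ with source $x$. Therefore
$$U_t^k=\sum_x\mathbb E\Big[1-\big(1-\tfrac{|C_t|}n\big)^k\Big],\qquad F_t^k=\sum_x\mathbb E\Big[1-\big(1-\tfrac{W_t}n\big)^k\Big].\tag{1}$$
Let $\bar I_t(v)$ be the average of $I_t$ over the neighbors of $v$. For one seed,
$$nU_t=\sum_xI_t(x),\qquad nF_t=\sum_x\mathbb EW_t=\sum_uw(u)I_t(u)=\sum_v\bar I_t(v).\tag{2}$$

Condition on the first $j-1$ rounds. The inactive nodes $u$ then become active in round $j$ independently, with probability $1-(1-p)^N$, where $N=N_{j-1}(u)$. Since $pN(1-p)^N\le1-(1-p)^N\le pN$, we have for $j\ge1$
$$\mathbb E\big[pN_{j-1}(u)\mathbf 1\{u\notin C_j\}\big]\le\Pr[D(x,u)=j]\le\mathbb E\big[pN_{j-1}(u)\big].\tag{3}$$
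Summing the right inequality over $x$ and using symmetry gives
$$I_j(u)-I_{j-1}(u)\le p\,d(u)\,\bar I_{j-1}(u).\tag{4}$$

Write $z_+=\max\{z,0\}$. Since $z_+\le e^{z-1}$, any random variable $Z$ with $\mathbb Ee^Z\le1$ satisfies $\mathbb EZ_+\le1/e$.

### A.2 Two lemmas about one cascade

**LEMMA A.1.** *Fix a source $x$, a time $t\ge0$ and a number $A\ge2$. Then:*

*(a)* $\ \mathbb E|C_t|\le1+(A+1)\,\mathbb EW_{t+1}+\mathbb E|C_{t+1}|/A$.

*(b)* $\ |C_t|\le(2A+1)W_{t+1}+2|C_{t+1}|/A+\zeta$ *for some random $\zeta\ge0$ with $\mathbb E\zeta\le2$.*

*Proof.* For $v\in C_t$, let $\alpha_v=t+1-D(x,v)$. This is the number of rounds, up to round $t+1$, in which $v$ makes attempts. Call $v\in C_t\setminus\{x\}$ *fresh* if $p\,d(v)\alpha_v<A$, and *old* otherwise. Let $Y$ be the number of fresh nodes, and define
$$H=\sum_{j=1}^{t+1}\sum_{u\notin C_j}pN_{j-1}(u).$$

Let every old node $v$ send mass $1/d(v)$ to each neighbor. The nodes of $C_{t+1}$ receive at most $W_{t+1}$ in total. Old nodes satisfy $1/d(v)\le p\alpha_v/A$, so a node $u\notin C_{t+1}$ receives at most
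$$\frac pA\sum_{v\sim u,\ v\in C_t}\alpha_v=\frac1A\sum_{j=1}^{t+1}pN_{j-1}(u).$$
Each old node sends total mass 1, and hence
$$|C_t|\le1+Y+W_{t+1}+H/A.\tag{5}$$

A node $v$ is fresh exactly when its activation time lies in the deterministic set
$$J_v=\{1\le j\le t:\ p\,d(v)(t+1-j)<A\}.$$
This set has at most $A/(p\,d(v))$ elements, so
$$\Lambda:=\sum_v\sum_{j\in J_v}pN_{j-1}(v)\le A\sum_v\frac{N_t(v)}{d(v)}\le AW_{t+1}.$$
By (3), $\mathbb EY\le\mathbb E\Lambda$ and $\mathbb EH\le\mathbb E|C_{t+1}|$. Taking expectations in (5) proves (a).

For (b), an indicator $\xi$ with mean at most $pN$ satisfies $\mathbb Ee^{\xi-2pN}\le1$. Multiplying over nodes and conditioning round by round gives $\mathbb Ee^{Y-2\Lambda}\le1$.

Next consider an inactive node with $N$ active neighbors, and put $q=(1-p)^N$. With probability $q$ it stays inactive and adds $pN$ to $H$. Otherwise it adds 1 to the size of the cascade. Since $e^{-pN}\ge q$,
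$$qe^{pN/2}+(1-q)e^{-1}\le\sqrt q+\frac{1-q}2\le1.$$
The same conditioning gives $\mathbb Ee^{H/2-|C_{t+1}|}\le1$. Thus (5) yields (b) with
$$\zeta=1+(Y-2\Lambda)_++\frac2A\big(H/2-|C_{t+1}|\big)_+ ,$$
whose mean is at most $1+2/e<2$. ∎

**LEMMA A.2.** *For every source $x$ and $t\ge0$, we have $|C_t|\le2W_{t+1}/p+\zeta$ for some random $\zeta\ge0$ with $\mathbb E\zeta\le2$.*

*Proof.* Split $C_t\setminus\{x\}$ into the set $V_1$ of nodes with degree at most $1/p$ and the remainder $V_2$. Every node of $V_1$ has an active neighbor, so its term $N_{t+1}(v)/d(v)$ in $W_{t+1}$ is at least $p$.

For $v\in V_2$ and $u\sim v$, let $\xi_{vu}$ indicate a successful attempt by $v$ on $u$ in round $t+1$. Flip this coin even if $u$ is already active. Then $W_{t+1}/p\ge|V_1|+Z$, where
$$Z=\sum_{v\in V_2}\sum_{u\sim v}\frac{\xi_{vu}}{p\,d(v)} .$$
For $c\in[0,1]$ we have $\mathbb Ee^{-c\xi_{vu}}\le e^{-pc/2}$. Conditioning on $C_t$ therefore gives $\mathbb Ee^{|V_2|/2-Z}\le1$. Take $\zeta=1+(|V_2|-2Z)_+$, whose mean is at most $1+2/e$. ∎

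We also record one consequence of Lemma A.1(a). Average it over sources with $t=T-1$, and use (2) and $F_T\ge1$:
$$\Big(1-\frac1A\Big)U_T\le(A+2)F_T+(U_T-U_{T-1}).\tag{6}$$

### A.3 Proof of Theorem 4.1

Two nodes are joined by at most one path with at most $T$ edges. A path with $j$ edges is crossed in time with probability $\Pr[\mathrm{Bin}(T,p)\ge j]$. Hence $I_T(x)=\mathbb E|B(x,J)|$, where $J\sim\mathrm{Bin}(T,p)$ and $B(x,j)$ is the ball of radius $j$ in graph distance. By symmetry of graph distance, it suffices to show that
$$S_j:=\sum_x\big(w(B(x,j))-|B(x,j)|\big)\ge0\qquad(0\le j\le T).$$
We have $S_0=0$, so let $j\ge1$. For any node set $B$,
$$w(B)-|B|=\sum_{v\in B,\ u\notin B,\ u\sim v}\Big(\frac1{d(u)}-\frac1{d(v)}\Big).$$

Consider the non-backtracking walks $x=v_0,\dots,v_{j+1}$. By the cycle assumption, their first $j$ steps run over the unique shortest paths to the nodes at distance $j$ from $x$. The last step either leaves $B(x,j)$ or joins two nodes at distance $j$. Each edge leaving the ball occurs once as a last step, and each edge of the second kind occurs once in each direction. So $S_j$ is the sum of $1/d(v_{j+1})-1/d(v_j)$ over all non-backtracking walks of length $j+1$.

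Group the first terms by $(v_1,v_{j+1})$ and the second terms by $(v_0,v_j)$. With sums over ordered pairs at graph distance $j$, this gives
$$S_j=\sum_{(x,y)}\Big(\frac{d(x)-1}{d(y)}-\frac{d(y)-1}{d(y)}\Big)=\sum_{(x,y)}\Big(\frac{d(x)}{d(y)}-1\Big).$$
Pairing $(x,y)$ with $(y,x)$ shows that $S_j\ge0$. ∎

### A.4 Proof of Theorem 4.2

**Upper bound:** Let $\rho=\min\{n^{1/3},\sqrt{p\Delta}\}$. We claim that every node $v$ satisfies
$$I_T(v)-I_{T-1}(v)\le\rho\,\bar I_T(v)+\rho\,w(v)I_T(v).$$
If $p\,d(v)\le\rho$, this follows from (4). If $w(v)\ge1/\rho$, it is immediate.

Otherwise, the average degree of the neighbors of $v$ is at least their harmonic mean, which is $d(v)/w(v)>\rho^2/p$. This forces $\rho^2<p\Delta$, so $\rho=n^{1/3}$. Since $I_T(u)\ge p\,d(u)$ for every $u$, we get $\rho\,\bar I_T(v)>\rho^3=n$. The claim follows.

Summing over $v$ and using (2) gives $U_T-U_{T-1}\le2\rho F_T$. Now apply (6) with $A=2$.

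**Construction:** Let $b\ge T$ be an integer. For $i=1,\dots,b$, take a set $X_i$ of $b^2$ nodes, a set $Z_i$ of $b$ nodes, and a gateway $g_i$. Join every node of $X_i$ to every node of $Z_i\cup\{g_i\}$. If $T=2$, merge all gateways into one node. If $T\ge3$, join each pair of gateways by its own path of $T-2$ edges.

The set $X=\bigcup_iX_i$ has $b^3$ nodes, and there are at most $Tb^2$ other nodes. So $b^3\le n\le2b^3$. For $T\ge3$ we also have $\Delta\le2b^2$.

Any two nodes of $X$ are within $T$ edges of each other, so $U_T\ge p^Tb^6/n\ge p^Tb^3/2$.

A node of $Z_i$ is at distance $T+1$ from $X_j$ for $j\ne i$, so its influence is at most $(T+1)b^2$. A random friend lies outside $\bigcup_iZ_i$ with probability at most $Tb^2/n+1/(b+1)\le(T+1)/b$. Hence $F_T\le3(T+1)b^2$, and
$$\frac{U_T}{F_T}\ge\frac{p^T\,b}{6(T+1)} .\qquad∎$$

### A.5 Proof of Theorem 4.3

By symmetry of $D$,
$$n(U_T-U_{T-1})=\sum_{x,v}\Pr[D(x,v)=T]\le2\sum_x\mathbb E|Q_x|,$$
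where $Q_x=\{v:D(x,v)=T,\ d(v)\ge d(x)\}$.

Fix the source $x$. Let each $v\in Q_x$ send mass $1/d(v)$, which is at most $1/d(x)$, to each neighbor. Separating the recipients inside and outside $C_{T+1}$ gives
$$|Q_x|\le W_{T+1}+\frac1{d(x)}\sum_{u\notin C_{T+1}}N_T(u).$$
By the left inequality of (3), and then by (4), the last term has expectation at most
$$\frac{I_{T+1}(x)-I_T(x)}{p\,d(x)}\le\bar I_T(x).$$
Summing over $x$ and using (2) gives $U_T-U_{T-1}\le2F_{T+1}+2F_T$. Inequality (6) with $A=4$ now yields $\tfrac34U_T\le10F_{T+1}$. ∎

### A.6 Proof of Theorem 5.1

Fix a source. Put $\rho=m^{2^{1-s}}\ge1$, $W=W_{T+s}$, and
$$y_i=\rho^{1-2^i}|C_{T+i}|\qquad(0\le i\le s-1).$$
For $i\le s-2$, apply Lemma A.1(b) with $t=T+i$ and $A=4\rho^{2^i}$. Multiplying the result by $\rho^{1-2^i}\le1$ gives
$$y_i\le9\rho W+\tfrac12y_{i+1}+\zeta_i,\qquad\mathbb E\zeta_i\le2.$$
Iterate this inequality and use $\rho^{2^{s-1}}=m$. For some $\zeta\ge0$ with $\mathbb E\zeta\le4$,
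$$|C_T|\le18\rho W+\frac\rho m|C_{T+s-1}|+\zeta.\tag{7}$$
When $s=1$, this holds trivially because $\rho=m$.

For $z\in[0,1]$ we have $(1-1/e)\min\{1,kz\}\le1-(1-z)^k\le\min\{1,kz\}$. So (1) gives
$$U_T^k\le\sum_x\mathbb E\min\{1,k|C_T|/n\},\qquad\sum_x\mathbb E\min\{1,kW/n\}\le1.6\,F_{T+s}^k.\tag{8}$$
We also use that $\min\{1,ca+b\}\le c\min\{1,a\}+b$ for $c\ge1$ and $a,b\ge0$.

**Case $m=1/p$:** Apply Lemma A.2 with $t=T+s-1$ to the middle term of (7). Since $\rho/m\le1$, we get $|C_T|\le20\rho W+\zeta'$ with $\zeta'\ge0$ and $\mathbb E\zeta'\le6$. By (8), $U_T^k\le32\rho F_{T+s}^k+6k$.

**Case $m=k$:** Inequalities (7) and (8) give
$$U_T^k\le29\rho F_{T+s}^k+\rho\,U_{T+s-1}+4k.$$
By Theorem 4.3, $U_{T+s-1}\le14F_{T+s}\le14F_{T+s}^k$. ∎

### A.7 Proof of Theorem 5.2

Put $\rho=p^{-2^{1-s}}$ and $h=s+3$, so that $T=h+1$. Asymptotic notation below refers to an integer $M\to\infty$, with $p$, $s$ and $k$ fixed.

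**The tree:** Attach two structures to a root $o$.

- *Brooms.* Take $M$ paths of $h-1$ edges starting at $o$. Attach $M$ leaves to the far end of each path. These $M^2$ leaves are the *targets*.
- *Layers.* Give $o$ a set $L_0$ of $K=\lfloor M^2/(pk)\rfloor$ further children. For $0\le i\le s+1$, give each node of $L_i$ exactly $b_i=\lceil\rho^{2^i}/p\rceil$ children, which together form $L_{i+1}$.

Since $2\le b_i\le2\rho^{2^i}/p$,
$$p^i|L_i|\le2^i\rho^{2^i-1}K\qquad(0\le i\le s+2).\tag{9}$$
Using $\rho^{2^{s+2}}=p^{-8}$ and the assumption on $k$, the total number of nodes in the layers is at most
$$2|L_{s+2}|\le\frac{2^{s+3}p^{-s-11}M^2}{\rho k}\le\frac{p^hM^2}\rho.\tag{10}$$
In particular, $M^2\le n\le2M^2$ for large $M$.

**Random nodes:** Fix a target $y$. With probability $p^h$, every edge between $y$ and $o$ has delay 1. Independently, with probability $1-o(1)$, there are $(1+o(1))M^2/k$ nodes of $L_0$ whose edge to $o$ has delay 1. One of the $k$ random seeds lands among these nodes with probability at least $1-e^{-1/2}-o(1)$. When all three events occur, $y$ is reached by time $T$. So for large $M$,
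$$U_T^k\ge p^hM^2/3.$$

**Random friends:** By (1), the target $y$ is reached by time $T+s$ with probability at most $(k/n)\,\mathbb EW_{T+s}$, where the source is $y$.

Outside its own broom, the nodes within $T+s$ edges of $y$ have depth at most $s+1$. This excludes the far ends of the other brooms and all layers after $L_s$. Thus the nominations made by $o$ and by broom nodes contribute $O(M)$ to $W_{T+s}$.

A node at distance $j$ from $y$ lies in $C_{T+s}$ with probability at most $\binom{T+s}jp^j\le2^{2s+4}p^j$. Apart from the factor $2^{2s+4}$, the nominations made by the layers contribute as follows.

- For $0\le i\le s+1$, layer $L_i$ gives weight at most $|L_i|/b_i$ to its parents, which are at distance $h+i$ from $y$. By (9), $p^{h+i}|L_i|/b_i\le2^ip^{h+1}K/\rho$.
- For $0\le i\le s-1$, layer $L_i$ gives weight at most $|L_i|$ to its children, which are at distance $h+i+2$. By (9) and $\rho^{2^i}\le1/p$, we have $p^{h+i+2}|L_i|\le2^ip^{h+1}K/\rho$.

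The factors $2^i$ in these two lists sum to at most $5\cdot2^s$. Hence
$$\mathbb EW_{T+s}\le O(M)+80\cdot8^sp^{h+1}K/\rho .$$
Since $kpK\le M^2\le n$, each target is reached with probability at most $80\cdot8^sp^h/\rho+o(1)$. Count every non-target as reached, and bound the layers by (10). For large $M$,
$$F_{T+s}^k\le81\cdot8^sp^hM^2/\rho\le243\cdot8^s\,U_T^k/\rho .\qquad∎$$

### A.8 Proof of Corollary 5.3

The first choice of $s$ gives $m^{2^{1-s}}\le2$, so the upper bound follows from Theorem 5.1.

For the converse, Theorem 5.2 makes $k/U_T^k$ arbitrarily small. It therefore suffices to show that $8^sp^{2^{1-s}}\to0$, that is,
$$2^{1-s}\log_2(1/p)-3s\to\infty.$$

In case 1, take any $k\ge(2/p)^{2s+14}$. The first term is at least $2(\log_2(1/p))^\varepsilon$, which dominates $3s$.

In case 2, take $p=2k^{-1/(2s+14)}$, which is at most $1/2$ for large $k$. The first term is at least $(\log_2k)^\varepsilon/(s+7)-1$, which again dominates $3s$. ∎
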